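# Reducing the Number of Zones of a Degressive Zone Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fare reform may replace a zone tariff by one with fewer zones. We ask how much the fares have to change if at most $N$ zones remain, and how this depends on the consistency required of the new prices. We assume that the former prices are degressive, that is, nondecreasing and concave in the number of traversed zones, and that the new zones need not be connected. The change is measured by the average absolute deviation per passenger, relative to the highest former fare, in the worst case over all networks and demands.

For single counting, this deviation is $\Theta(N^{-1/2})$, with or without the no-elongation property. It is $\Theta(N^{-1/3})$ if the no-stopover property is required, and $\Theta(1/\log N)$ if the new prices must be degressive again. We also determine how a base amount in the former tariff lowers the cost of the no-stopover property. For multiple counting, the deviation is $\Theta(1/N)$ under each of these requirements. If the new zones must be connected, the deviation does not tend to zero. The same holds for single counting if the former tariff only satisfies the two properties instead of being degressive.

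**Keywords:** public transport, fare planning, zone tariff, no-stopover property, worst-case analysis

## 1 Introduction

### 1.1 Zone Reduction

In a zone tariff, the stations are partitioned into zones, and the fare depends on how many zones a journey traverses. With *single counting*, a zone counts once however often it is visited. With *multiple counting*, every entry counts.

Schöbel and Urban [SU25] study how to choose at most $N$ zones and a price list so that the fares stay close to reference prices, such as those of a former tariff. Their model has two optional requirements. The *no-elongation property* rules out saving money with a ticket for a longer journey. The *no-stopover property* rules out saving money by splitting a ticket. Both hold if the prices are *degressive*, meaning that each further zone costs at most as much as the previous one.

In an optimization model, these requirements are just a few linear constraints on the prices. We ask what they cost in zones. Suppose that the former tariff is degressive, and hence meets all of them, but has too many zones. How many zones does a new tariff need to reproduce the former fares up to a given average deviation, and how many more does it need to keep the properties of the former tariff?

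### 1.2 Literature Review

**Design of Zone Tariffs.** Minimizing the deviation from reference prices goes back to Hamacher and Schöbel, see [HS04], and is studied further in [BK03]. Revenue maximization is treated in [OB17] and, on trees, in [HKP+25]. The transition to a distance tariff is the subject of [SSU25]. These papers concern the computation of good tariffs for a given instance.

The work closest to ours is [SU25]. It proves NP-hardness of four variants of the design problem and compares their optimal values. It also observes that the optimal value is monotone in $N$, without giving a rate. We are not aware of earlier bounds on the number of zones that the consistency requirements cost.

**Consistency of Fares.** The two properties are analyzed in [SU22], which characterizes the price functions that guarantee them on all networks. That paper also notes that a base amount of at least half the highest fare ensures the no-stopover property. Our bounds quantify the effect of smaller base amounts.

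**Counting Distinct Elements.** We merge zones at random. This is the mechanism of linear counting [WVT90] and, with unequal probabilities, of other bitmap sketches [FM85, EVF06]. In probability, it is known as the occupancy scheme [GHP07]. An error of order $N^{-1/2}$ is the familiar rate in this area, and we regard that case as a baseline.

The expected counts are Bernstein functions [SSV12]. Cohen [Coh17] uses these functions, and the decomposition of concave functions into capping functions, to sketch concave frequency statistics. Coverage functions are compressed in [BDF+12], to a size that depends on the number of items. In our setting, the estimator is a price list and must itself be subadditive or concave. This restriction leads to the rates $N^{-1/3}$ and $1/\log N$, which are new to our knowledge.

### 1.3 Our Contribution

We determine the worst-case deviation up to constant factors for both counting rules and all of the above requirements, see Table 1.

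| counting | requirement on the new tariff | deviation with $N$ zones | zones for deviation $\varepsilon$ | reference |
|---|---|---|---|---|
| single | none, or no-elongation | $\Theta(N^{-1/2})$ | $\Theta(\varepsilon^{-2})$ | Thm. 11, 16 |
| single | no-stopover, or both properties | $\Theta(N^{-1/3})$ | $\Theta(\varepsilon^{-3})$ | Thm. 11, 16 |
| single | degressive prices | $\Theta(1/\log N)$ | $2^{\Theta(1/\varepsilon)}$ | Thm. 13, 17 |
| multiple | any of these | $\Theta(1/N)$ | $\Theta(\varepsilon^{-1})$ | Thm. 18 |

*Table 1: Worst-case relative deviation for a degressive former tariff and new zones that need not be connected.*

If the former tariff has a base amount equal to a share $\beta\le 1/4$ of its highest fare, the rate in the second row becomes $\Theta((\beta N+N^{2/3})^{-1/2})$.

The upper bounds hold on every network, do not depend on the number of former zones, and are obtained by merging former zones only. The lower bounds allow every new partition of the stations. They use the no-stopover property itself, rather than the sufficient conditions on the price list that are imposed in the models of [SU25]. For single counting, they are proved on expander graphs of large degree with unique shortest paths, so special networks may admit better rates. We have not optimized the constants.

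Section 2 defines the problem. Sections 3 and 4 contain the upper and lower bounds for single counting. Section 5 treats multiple counting and the role of our two assumptions, and Section 6 concludes.

## 2 General Problem Description

We follow the notation of [SU25]. A public transport network (PTN) is a finite, connected, simple graph $(V,E)$ whose nodes are called stations. Paths may repeat stations, and those that do not are called elementary.

**Definition 1 (Zone tariff).** Let $\mathcal Z$ be a partition of $V$ into zones. With single counting, $\sigma(W)$ is the number of zones that meet the path $W$. With multiple counting, $\sigma(W)$ is one plus the number of steps of $W$ that change the zone. The *zone tariff* with price function $P\colon\mathbb N_{\ge1}\to\mathbb R_{\ge0}$ charges $\pi(W)=P(\sigma(W))$.

**Definition 2 (No-elongation and no-stopover property [SU22]).** A tariff $\pi$ has the *no-elongation property* if deleting the last station of a path never raises its price. It has the *no-stopover property* if $\pi(W)\le\pi(W_1)+\pi(W_2)$ whenever $W$ is split at an intermediate station into $W_1$ and $W_2$.

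**Definition 3 (Degressive and star-shaped prices).** A price function $P$ is *degressive with base amount* $f\ge0$ if its extension by $P(0):=f$ is nondecreasing and concave. This then also holds for every base amount in $[0,f]$. We call $P$ *degressive* if it holds for $f=0$.

A nonnegative function $Q$ on $\mathbb N_{\ge1}$, or on an interval starting at $0$, is *star-shaped* if $Q(x)$ is nondecreasing and $Q(x)/x$ is nonincreasing for $x>0$.

The relations between these classes are classical, cf. [BO62].

**Lemma 4.** *Degressive price functions are star-shaped. If $Q$ is star-shaped, then every zone tariff with prices $Q$ has both properties of Definition 2, and*
$$|Q(x)-Q(y)|\le Q(y)\,\frac{|x-y|}{y}\qquad\text{for } y>0. \tag{1}$$

*Proof.* The first claim follows from concavity. If $Q$ is star-shaped, then $Q(x)$ lies between $Q(y)$ and $Q(y)x/y$, which gives (1). Monotonicity gives the no-elongation property. Moreover,
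$$Q(i+j)=i\,\frac{Q(i+j)}{i+j}+j\,\frac{Q(i+j)}{i+j}\le Q(i)+Q(j).$$
Since $\sigma(W)\le\sigma(W_1)+\sigma(W_2)$, the no-stopover property follows. ∎

**Definition 5 (Zone reduction problem).** An instance consists of

- a PTN and a set $D$ of origin-destination (OD) pairs of distinct stations,
- a passenger number $t_d\in\mathbb N_{\ge1}$ and a fixed path $W_d$ for each $d\in D$,
- a former zone tariff with zone function $\sigma^0$ and a degressive price function $P$.

The reference prices are $r_d:=P(\sigma^0(W_d))$, and we assume $\bar r:=\max_d r_d>0$. We seek a zone tariff with the same counting rule, at most $N$ zones and a price function $Q$ that minimizes the *relative deviation*
$$\frac{\sum_{d\in D}t_d\,|r_d-Q(\sigma(W_d))|}{\bar r\,\sum_{d\in D}t_d}.$$

Up to scaling, this is the problem ZD-SA or ZD-MA of [SU25] with reference prices taken from a former tariff.

We consider five requirements $\mathcal C$ on the new tariff: none, the no-elongation property (el), the no-stopover property (st), both properties, and degressive prices (deg). For single counting, $\Delta_{\mathcal C}(N)$ denotes the supremum over all instances of the optimal relative deviation under $\mathcal C$. We write $\Delta^\beta_{\mathcal C}(N)$ if the supremum is restricted to instances in which $P$ is degressive with base amount $\beta\bar r$. Thus $\Delta^0_{\mathcal C}=\Delta_{\mathcal C}$, and
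$$\Delta^\beta_{\rm none}\le\Delta^\beta_{\rm el}\le\Delta^\beta_{\rm both},\qquad \Delta^\beta_{\rm none}\le\Delta^\beta_{\rm st}\le\Delta^\beta_{\rm both}\le\Delta^\beta_{\rm deg}.$$

## 3 Upper Bounds for Single Counting

We scale the prices so that $\bar r=1$ and replace $P$ by $\min\{P,1\}$. This preserves the reference prices and degressivity. Now $P(k)=1$ for all large $k$.

### 3.1 Merging Zones at Random

Let $q$ be a probability vector with at most $N$ entries. We give each former zone an independent label with distribution $q$ and merge zones with equal labels. A path that meets $k$ former zones then meets $X_k$ new zones, where $X_k$ is the number of distinct values among $k$ independent draws from $q$. Its mean is
$$\nu(k):=\sum_z\bigl(1-(1-q_z)^k\bigr).$$

Suppose that $\mathbb E|Q(X_k)-P(k)|\le\varepsilon$ for all $k\ge1$. By linearity of expectation, some outcome of the merging then has relative deviation at most $\varepsilon$. It remains to choose $q$ and $Q$. We first work with a relaxation in which the numbers of zones may be fractional and the probabilities need not sum to one.

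**Definition 6 (Profile).** A *profile* is a function
$$\mu(t)=n_0+\sum_{i=1}^m n_i\,(1-e^{-\lambda_it}),\qquad t>0,$$
with real numbers $n_0>0$, $n_i\ge0$ and $\lambda_i>0$. Its *size* is $n_0+\dots+n_m$.

**Lemma 7.** *For every profile $\mu$ of size at most $N$, there is a probability vector $q$ with at most $N$ entries such that for all integers $1\le k\le j$,*
$$\frac kj\le\frac{\nu(k)}{\nu(j)}\le\frac{\mu(k)+1}{\mu(j)}, \tag{2}$$
$$\mathbb E|X_k-\nu(k)|\le\frac{3\,\nu(k)}{\sqrt{\max\{1,\mu(k)\}}}. \tag{3}$$

*Proof.* *Rounding.* Order the rates so that $\lambda_1\ge\dots\ge\lambda_m$. Put $\psi_0:=1$, $\psi_i(t):=1-e^{-\lambda_it}$, $\psi_{m+1}:=0$ and $c_i:=n_0+\dots+n_i$. Then $\mu=\sum_{i=0}^m c_i(\psi_i-\psi_{i+1})$, where the differences are nonnegative and sum to one. Replacing each $c_i$ by $\lceil c_i\rceil$ gives a profile $\hat\mu$ with integer coefficients and size $n\le N$ such that
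$$\max\{1,\mu\}\le\hat\mu\le\mu+1.$$
With $H_k(a):=1-(1-a)^k$, we can write $\hat\mu(k)=\sum_{z=1}^nH_k(a_z)$, where $a_z\in(0,1]$ and $a_1=1$.

By continuity, there is $\theta\in(0,1]$ such that the numbers $q_z:=\min\{a_z,\theta\}$ sum to one. Let $I:=\{z:a_z\ge\theta\}$.

*Proof of (2).* The first inequality holds because $\nu$ is concave with $\nu(0)=0$. For $a\ge a'$, the ratio $H_k(a)/H_k(a')$ is nonincreasing in $k$. Indeed, $H_k(a)=a\sum_{i<k}(1-a)^i$, and the ratio of corresponding summands is nonincreasing in $i$; the case $a'=1$ is trivial. Now consider
$$\frac{\hat\mu(k)}{\nu(k)}-1=\frac{\sum_{z\in I}\bigl(H_k(a_z)/H_k(\theta)-1\bigr)}{\sum_z H_k(q_z)/H_k(\theta)}.$$
The numerator is nonnegative and nonincreasing in $k$, and the denominator is nondecreasing. Hence $\nu(k)/\nu(j)\le\hat\mu(k)/\hat\mu(j)$, which gives (2).

*Proof of (3).* It suffices to show $\operatorname{Var}X_k\le8\nu(k)^2/\hat\mu(k)$.

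Let $k\theta\ge1$. Then $H_k(\theta)\ge1/2$, so $\nu(k)\ge\hat\mu(k)/2$. The events that two different labels are drawn are negatively correlated, because $1-q_z-q_{z'}\le(1-q_z)(1-q_{z'})$. Thus $\operatorname{Var}X_k\le\nu(k)\le2\nu(k)^2/\hat\mu(k)$.

Let $k\theta<1$. Then $H_k(q_z)\ge kq_z/2$, so $\nu(k)\ge k/2$. Also, $\hat\mu(k)\le|I|+k\le2/\theta$. The Efron–Stein inequality [BLM13, Thm. 3.1] states that $\operatorname{Var}X_k\le\sum_i\mathbb E(X_k-X^{(i)})^2$ whenever $X^{(i)}$ is a function of the draws other than the $i$-th. Take $X^{(i)}$ to be one plus the number of distinct values among those draws. The squared difference is the indicator that draw $i$ equals another draw, which has probability at most $k\theta$. Hence $\operatorname{Var}X_k\le k^2\theta\le8\nu(k)^2/\hat\mu(k)$. ∎

### 3.2 The No-Elongation and No-Stopover Properties

We want star-shaped prices with $Q(\mu(k))\approx P(k)$, so we need a profile for which $\mu/P$ is nondecreasing. By (1) and (3), the random error is then of order $P/\sqrt\mu$, so $\mu$ should also be large compared with $P^2$.

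Theorem 9 achieves both. Its proof treats the breakpoints of $P$ one at a time. Since their number is unbounded, we cannot afford to lose a constant factor per breakpoint. The next lemma provides a step without such a loss.

We say that a random variable $\xi\ge0$ is *spread up to* $L$ if $\mathbb E[\xi\mid\xi>y]\ge2y$ for all $y\in[0,L]$.

**Lemma 8.** *Let $\xi$ have a positive nonincreasing density $g$ on $(0,\infty)$, have mean $M\le L$, and be spread up to $L$. For every $\lambda\in(0,M)$, there is a factor $F\in[1,(M/\lambda)^3]$ such that multiplying $g$ by $F$ on $(0,\lambda)$ and normalizing gives a distribution that has mean $\lambda$ and is spread up to $L$.*

*Proof.* Let
$$U(y):=\mathbb E(y-\xi)^+=y^2\int_0^1(1-s)\,g(sy)\,ds.$$
Then $U(y)/y^2$ is nonincreasing. Put $p:=\Pr(\xi<M)$. Since $g$ is nonincreasing, $U(M)\ge pM/2$. Since $\xi$ has mean $M$ and is spread up to $L\ge M$, we also have $U(M)=\mathbb E(\xi-M)^+\ge(1-p)M$. Together, these give $3U(M)\ge M$, and therefore $U(\lambda)\ge\lambda^2/(3M)$.

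Set $F:=1+(M-\lambda)/U(\lambda)$. The integral of $x-\lambda$ against the reweighted density is $(M-\lambda)-(F-1)U(\lambda)=0$, so the new mean is $\lambda$. With $r:=M/\lambda$, we obtain
$$F\le1+3r(r-1)=r^3-(r-1)^3\le r^3.$$

Let $\tilde\xi$ have the new density $\tilde g$, which is again nonincreasing. For $y\ge\lambda$, its conditional distribution above $y$ equals that of $\xi$. For $y\le\lambda/2$, its conditional mean is at least $\lambda\ge2y$.

It remains to treat $\lambda/2<y<\lambda$. Put $S:=\Pr(\tilde\xi>\lambda)$ and $T:=\mathbb E(\tilde\xi-\lambda)^+=\mathbb E(\lambda-\tilde\xi)^+$. The spread condition at $\lambda$ gives $\lambda S\le T$. Monotonicity gives $T\ge\tilde g(y)\int_0^y(\lambda-x)\,dx\ge\tilde g(y)\,y\lambda/2$. Hence
$$\int_\lambda^\infty(x-2y)\,\tilde g(x)\,dx=T-(2y-\lambda)S\ \ge\ \frac{2T(\lambda-y)}{\lambda}\ \ge\ \tilde g(y)\,y\,(\lambda-y)\ \ge\ \int_y^\lambda(2y-x)\,\tilde g(x)\,dx.$$
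This is the spread condition at $y$. ∎

**Theorem 9.** *Let $\varphi\colon[0,\infty)\to[1,A]$ be continuous, nondecreasing, concave and piecewise linear with finitely many pieces. Assume $\varphi(0)=1$ and $\varphi(t)=A$ for large $t$. Then there is a profile $\mu$ of size $1$ such that $\mu/\varphi$ is nondecreasing and*
$$\mu(t)\ge\frac{\varphi(t)^2}{16A^3}\qquad\text{for all }t>0.$$

*Proof.* Let $u_1<\dots<u_m$ be the breakpoints, and put $u_0:=0$ and $u_{m+1}:=\infty$. On piece $i$, which is the interval from $u_i$ to $u_{i+1}$, write $\varphi(t)=b_i+s_it$. Then $1=b_0<\dots<b_m=A$.

*Reformulation.* For a positive nonincreasing step function $h$ on $(0,\infty)$ with finitely many steps,
$$\mu_h(t):=t\int_0^\infty h(x)e^{-tx}\,dx$$
is a profile of size $h(0+)$. Let $\xi_{h,t}$ have density proportional to $h(x)e^{-tx}$. Then $t\mu_h'(t)/\mu_h(t)=1-t\,\mathbb E\xi_{h,t}$, whereas $t\varphi'(t)/\varphi(t)=1-b_i/\varphi(t)$ on piece $i$. So $\mu_h/\varphi$ is nondecreasing on piece $i$ if
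$$\mathbb E\xi_{h,t}\le\frac{b_i}{t\varphi(t)} \tag{4}$$
holds there.

Inequality (4) is equivalent to $\mu_h'(t)(b_i+s_it)-s_i\mu_h(t)\ge0$. The left-hand side has derivative $\mu_h''(t)(b_i+s_it)\le0$. Thus (4) holds for all $t>0$ in a closed piece once it holds at the right endpoint. On the last piece, it always holds because $s_m=0$. It therefore suffices to achieve
$$\mathbb E\xi_{h,u_i}\le\lambda_i:=\frac{b_{i-1}}{u_i\varphi(u_i)}\qquad\text{for }i=1,\dots,m. \tag{5}$$
Note that $\lambda_i\le1/u_i$.

We use Chebyshev's association inequality in the following form. Multiplying a density by a positive nondecreasing function and normalizing does not lower its mean. For a nonincreasing function, it does not raise the mean.

*Construction.* Start with $h_{m+1}:=1$. For $i=m,\dots,1$, we obtain $h_i$ by multiplying $h_{i+1}$ on $(0,\lambda_i)$ by a factor $F_i\in[1,(b_i/b_{i-1})^3]$. We maintain the invariant that $\xi_{h_i,u_i}$ has mean at most $\lambda_i$ and is spread up to $1/u_i$.

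To carry out step $i$, let $\xi:=\xi_{h_{i+1},u_i}$. We first check that $\xi$ is spread up to $1/u_i$.

- For $y<1/u_{i+1}$, this follows from the invariant for $i+1$. Passing from $u_{i+1}$ to $u_i$ multiplies the conditional density above $y$ by an increasing function.
- For $1/u_{i+1}\le y\le1/u_i$, the function $h_{i+1}$ is constant above $y$. The conditional mean is therefore $y+1/u_i\ge2y$. For $i=m$, only this case occurs.

Next, (4) holds for $h_{i+1}$ on piece $i$, by the invariant for $i+1$ or because $i=m$. At $t=u_i$, it gives
$$\mathbb E\xi\le\frac{b_i}{u_i\varphi(u_i)}=\lambda_i\,\frac{b_i}{b_{i-1}}\le\frac1{u_i}.$$
If $\mathbb E\xi\le\lambda_i$, take $F_i:=1$. Otherwise, Lemma 8 with $L=1/u_i$ and $\lambda=\lambda_i$ supplies $F_i$.

The later steps multiply by nonincreasing functions and do not raise any mean. Hence $h:=h_1$ satisfies (5). Set $\mu:=\mu_h/h(0+)$.

*Lower bound.* Let $t>0$ lie in $[u_i,u_{i+1})$, and first assume $b_i\ge\varphi(t)/2$. Put $y:=1/(t\varphi(t))$. For $j\le i$, we have $\lambda_j\ge y$. So for $x<y$,
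$$\frac{h(x)}{h(0+)}\ge\prod_{j>i}F_j^{-1}\ge\Bigl(\frac{b_i}{A}\Bigr)^3.$$
Consequently,
$$\mu(t)\ge\Bigl(\frac{b_i}A\Bigr)^3\bigl(1-e^{-1/\varphi(t)}\bigr)\ge\frac{\varphi(t)^3}{8A^3}\cdot\frac1{2\varphi(t)}=\frac{\varphi(t)^2}{16A^3}.$$

If $b_i<\varphi(t)/2$, let $j>i$ be the first index with $b_j\ge\varphi(u_j)/2$. It exists because $m$ qualifies. For $x\in[t,u_j)$, we have $x\varphi'(x)/\varphi(x)>1/2$ away from the breakpoints, so $\varphi(x)^2/x$ is increasing on $[t,u_j]$. Since $\mu(x)/x$ is nonincreasing, $\mu(t)/\varphi(t)^2\ge\mu(u_j)/\varphi(u_j)^2$. The first case applies at $u_j$. ∎

**Lemma 10.** *Let $P$ be degressive with base amount $f>0$, and let $P(k)=R$ for large $k$. Then there are a probability vector $q$ with at most $N$ entries and a star-shaped function $Q$ such that*
$$\mathbb E|Q(X_k)-P(k)|\le\frac{28\,R^{3/2}}{\sqrt{fN}}\qquad\text{for all }k\ge1.$$

*Proof.* Put $P(0):=f$, apply Theorem 9 to the linear interpolation of $P/f$, and multiply the profile by $N$. This gives a profile $\mu$ of size $N$ such that $\mu/P$ is nondecreasing and
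$$\frac{P(k)}{\sqrt{\mu(k)}}\le\eta:=\frac{4R^{3/2}}{\sqrt{fN}}.$$
Take $q$ from Lemma 7 and define
$$Q(x):=\sup_{j\ge1}\ P(j)\min\{1,x/\nu(j)\}.$$
As a supremum of star-shaped functions, $Q$ is star-shaped.

We evaluate $Q$ at $\nu(k)$. The terms with $j\le k$ are at most $P(k)$, with equality for $j=k$. A term with $j>k$ is at most $P(j)$. By (2) and the monotonicity of $\mu/P$, it is also at most $P(k)+P(j)/\mu(j)$. Since $\min\{1,1/\mu(j)\}\le\mu(j)^{-1/2}$, we get
$$P(k)\le Q(\nu(k))\le P(k)+\eta.$$
By (1) and (3),
$$\mathbb E|Q(X_k)-Q(\nu(k))|\le\frac{3\,(P(k)+\eta)}{\sqrt{\max\{1,\mu(k)\}}}\le6\eta.$$
The total error is at most $7\eta$. ∎

**Theorem 11.** *For all $N\ge1$ and $\beta\in[0,1]$,*
$$\Delta_{\rm el}(N)\le\frac{80}{\sqrt N}\qquad\text{and}\qquad\Delta^\beta_{\rm both}(N)\le\frac{115}{\sqrt{\beta N+N^{2/3}}}.$$
*In particular, $\Delta_{\rm both}(N)\le115\,N^{-1/3}$.*

*Proof.* For $s\in(0,1]$, apply Lemma 10 to $P+s$, with $f=\beta+s$ and $R\le2$. We obtain a star-shaped $Q$ with
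$$\mathbb E|Q(X_k)-P(k)-s|\le\frac{80}{\sqrt{(\beta+s)N}}.$$
For the first claim, take $s=1$ and use the nondecreasing price function $\max\{Q-1,0\}$.

For the second claim, take $s:=(\beta N+N^{2/3})^{-1/2}$ and use $Q$ itself, which has both properties by Lemma 4. If $\beta\ge N^{-1/3}$, then $\beta N\ge N^{2/3}$. Otherwise, $sN\ge N^{2/3}/\sqrt2$. In both cases, $(\beta+s)N\ge(\beta N+N^{2/3})/2$. The error is therefore at most $s+80\sqrt2\,s\le115s$. ∎

This also gives a bound for the design problem with arbitrary reference prices.

**Corollary 12.** *Let arbitrary reference prices $r_d\in[0,\bar r]$ be given. Suppose that a degressive single-counting tariff $\pi$ with any number of zones has objective value $z=\sum_dt_d|r_d-\pi(W_d)|$. Then some single-counting tariff with at most $N$ zones, not necessarily connected, has both properties and objective value at most $z+115\,N^{-1/3}\,\bar r\sum_dt_d$.*

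*Proof.* Capping the prices of $\pi$ at $\bar r$ keeps them degressive and does not increase $z$. If the capped tariff is zero, one zone suffices. Otherwise, use it as the former tariff in Theorem 11 and apply the triangle inequality. ∎

### 3.3 Degressive Prices

For degressive prices, we use a profile that is almost linear wherever the breakpoints of $P$ accumulate.

**Theorem 13.** *For $N\ge16$, we have $\Delta_{\rm deg}(N)\le23/\lfloor\log_{16}N\rfloor$.*

*Proof.* Let $m:=\lfloor\log_{16}N\rfloor$ and $P(0):=0$. We have $P(k)=\sum_{u\ge1}w_u\min\{1,k/u\}$, where the weights $w_u:=u\,(2P(u)-P(u-1)-P(u+1))$ are nonnegative and sum to one. For $j=1,\dots,m$, let $u_j$ be the least integer with $\sum_{u\le u_j}w_u\ge j/m$. Since $\min\{1,k/u\}$ is monotone in $u$ with values in $[0,1]$, the function
$$\hat P(k):=\frac1m\sum_{j=1}^m\min\{1,k/u_j\}$$
differs from $P$ by at most $1/m$.

Put $v_j:=\max_{l\le j}2^{j-l}u_l$ and $\psi_j(t):=1-e^{-t/v_j}$, together with $v_0:=0$ and $\psi_0:=1$. The profile
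$$\mu:=m^2\sum_{j=0}^m4^j\psi_j$$
satisfies $\mu\ge m^2$ and has size at most $m^24^{m+1}\le16^m\le N$. Take $q$ from Lemma 7 and use the degressive price function
$$Q(x):=\frac1m\sum_{j=1}^m\min\{1,x/\nu(u_j)\}.$$

Fix $k$. If $k\ge u_m$, then $Q(\nu(k))=\hat P(k)=1$. Otherwise, let $i$ be the first index with $u_i>k$. By (2),
$$0\le Q(\nu(k))-\hat P(k)\le\frac1m\sum_{J=i}^m\Bigl(\frac1{m^2}+\frac{\mu(k)}{\mu(u_J)}-\frac k{u_J}\Bigr). \tag{6}$$

Fix $J\ge i$ and write $u:=u_J$. For $j\ge1$, the inequalities $xe^{-x}\le1-e^{-x}\le x$ give
$$\frac ku\,\psi_j(u)\ge\frac k{v_j}\,e^{-u/v_j}\ge\psi_j(k)\,(1-\psi_j(u)).$$
Thus $\psi_j(k)-\frac ku\psi_j(u)\le\psi_j(k)\psi_j(u)$, which also holds for $j=0$. It follows that
$$\frac{\mu(k)}{\mu(u)}-\frac ku\le\sum_{j=0}^m\omega_j\psi_j(k),\qquad\text{where }\ \omega_j:=\frac{4^j\psi_j(u)}{\sum_l4^l\psi_l(u)}. \tag{7}$$

The $\omega_j$ sum to one, and we have two estimates.

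- For $j\ge i$, we have $\psi_j(k)\le k/v_j\le2^{i-j}$.
- For $j\le J$, we have $v_J\le2^{J-j}\max\{v_j,u\}$. Using $\frac12\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$, we obtain $\psi_J(u)\ge2^{j-J-1}\psi_j(u)$. Hence $\omega_j\le2^{j-J+1}$.

Apply the first estimate for $j\ge(i+J)/2$ and the second for the remaining $j$. The sum in (7) is then at most $5\cdot2^{-(J-i)/2}$. These bounds add up to less than $18$ over all $J\ge i$, so the right-hand side of (6) is at most $19/m$.

Finally, (1) and (3) give $\mathbb E|Q(X_k)-Q(\nu(k))|\le3/m$. The total error is at most $(1+19+3)/m$. ∎

## 4 Lower Bounds for Single Counting

### 4.1 Construction of the Instances

We construct networks on which every zone partition behaves like a random merging. We use the following consequence of [LPS88]. There are arbitrarily large integers $\rho$ such that, for every $L$, some connected $\rho$-regular graph has girth greater than $2L$ and all adjacency eigenvalues except the largest of absolute value at most $2\sqrt\rho$.

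For rates $\lambda_1,\dots,\lambda_n>0$, consider independent exponential random variables with these rates. Let $Y(t)$ be the number of them that are at most $t$. In this section,
$$\mu(t):=\mathbb EY(t)=\sum_{z=1}^n(1-e^{-\lambda_zt}).$$
The function $\mu$ is concave and strictly increasing, with $\mu(0)=0$ and $\operatorname{Var}Y(t)\le\mu(t)\le n$. For given functions $Q$ and $\varphi$, we write
$$\operatorname{err}(t):=\mathbb E|Q(Y(t))-\varphi(t)|.$$

**Lemma 14.** *Let $\varphi\colon[0,\infty)\to[0,1]$ be continuous, nondecreasing, concave and not identically zero, with $\varphi(0)=\beta$. Let $(\alpha_t)$ be a probability distribution on a finite set $\mathcal T\subset(0,\infty)$. Let $\mathcal C\in\{{\rm none},{\rm st},{\rm deg}\}$ and $\varepsilon>\Delta^\beta_{\mathcal C}(N)$. Then there are $n\in\{1,\dots,N\}$ positive rates and a function $Q\colon\{0,\dots,n\}\to[0,1]$ with $Q(0)=0$ such that*
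$$\sum_{t\in\mathcal T}\alpha_t\operatorname{err}(t)\le\varepsilon.$$
*If $\mathcal C={\rm deg}$, then $Q$ is nondecreasing and concave. If $\mathcal C={\rm st}$, then*
$$Q(y)\le2Q(x)\qquad\text{whenever }1\le x\le y\le\min\{2x-1,n\}. \tag{8}$$

*Proof.* Write $\Delta:=\Delta^\beta_{\mathcal C}(N)$ and $\gamma:=(\varepsilon-\Delta)/3$.

*Path lengths.* Let $\kappa_t$ be Poisson with mean $Kt$. Fix $K$ so large that $\mathbb E|\varphi(\kappa_t/K)-\varphi(t)|\le\gamma$ and $\Pr(\kappa_t<2)\le\gamma/2$ for all $t\in\mathcal T$. Let $\kappa$ be the mixture of the $\kappa_t$ with weights $\alpha_t$. Choose $L\ge2N$ and a random variable $\kappa'$ on $\{2,\dots,L\}$ that has rational probabilities and total variation distance at most $\gamma$ from $\kappa$.

*Instances.* Take a $\rho$-regular graph as above. Every station is its own former zone, and $P(k):=\varphi(k/K)$. Since $\bar r\le1$, this function is degressive with base amount $\beta\bar r$.

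By the girth condition, an elementary path with at most $L$ stations is the unique shortest path between its endpoints. We can therefore choose OD pairs and integer passenger numbers such that a random passenger travels on a uniformly random elementary path with $\kappa'$ stations.

Some tariff with at most $N$ zones satisfies $\mathcal C$ and has average absolute deviation at most $\Delta+\gamma$. Capping its prices at $1$ preserves $\mathcal C$ and does not increase the deviation. Let $Q^\rho\in[0,1]^N$ be its price list, and let $q^\rho_z$ be the fraction of stations in zone $z$. Along a subsequence with $\rho\to\infty$, these converge to limits $Q$ and $q$. Let $n$ be the number of positive entries of $q$, and set $Q(0):=0$.

*Zones along a random path.* Fix $k\le L$ and zones $z_1,\dots,z_k$. Let $B$ be the adjacency matrix divided by $\rho$, and let $I_z$ be the diagonal indicator matrix of zone $z$. A simple random walk from a uniformly random station visits these zones in this order with probability
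$$|V|^{-1}\,\mathbf 1^\top I_{z_1}BI_{z_2}\cdots BI_{z_k}\mathbf 1.$$
The matrix $B$ differs from $\mathbf 1\mathbf 1^\top/|V|$ by at most $2/\sqrt\rho$ in operator norm, and all matrices involved have norm at most one. Replacing the factors $B$ one at a time shows that the probability is within $2k/\sqrt\rho$ of $\prod_iq^\rho_{z_i}$.

With probability at least $1-k/\rho$, the walk never reverses its previous step. Conditioned on this event, it is a uniformly random elementary path. Hence the zone sequence of a uniformly random elementary path converges in distribution to $k$ independent draws from $q$.

It follows that $\mathbb E|Q(X_{\kappa'})-\varphi(\kappa'/K)|\le\Delta+\gamma$. Replacing $\kappa'$ by $\kappa$ costs at most $\gamma$, and so does replacing $\varphi(\kappa_t/K)$ by $\varphi(t)$. Among $\kappa_t$ draws, the labels occur independent Poisson numbers of times with means $Kq_zt$. Thus $X_{\kappa_t}$ has the distribution of $Y(t)$ for the rates $Kq_z$ with $q_z>0$. This proves the error bound.

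*Requirements.* Degressivity passes to the limit. Inequality (8) is trivial for $x=1$. For $x\ge2$, choose two sets of $x$ labels in the support of $q$ whose union has $y$ elements. They have a common label. List the first set so that it ends with this label, and append the other $x-1$ labels of the second set.

This sequence has length $2x-1\le L$ and positive limiting probability. For large $\rho$, it is therefore the zone sequence of a path. Splitting that path at its middle station gives $Q^\rho(y)\le2Q^\rho(x)$, and (8) follows in the limit. ∎

The next lemma is a standard two-point bound from estimation theory.

**Lemma 15.** *Let $Q$ and $\varphi$ be arbitrary functions, let $\delta>0$, and assume $c:=\varphi(1+\delta)-\varphi(1)>0$. Then*
$$\operatorname{err}(1)+\operatorname{err}(1+\delta)\ge c\,\bigl(1-\delta\sqrt{\mu(1)/2}\bigr).$$
*In particular, if the left-hand side is at most $c/2$, then $\mu(1)\ge1/(2\delta^2)$.*

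*Proof.* For a rate $\lambda$, put $p:=1-e^{-\lambda}$ and $p':=1-e^{-\lambda(1+\delta)}$. The Kullback–Leibler divergence of the Bernoulli distribution with parameter $p'$ from that with parameter $p$ is at most
$$\frac{(p'-p)^2}{p(1-p)}\le\frac{\delta^2\lambda^2e^{-\lambda}}{p}\le\delta^2p,$$
where we use $\lambda e^{-\lambda/2}\le1-e^{-\lambda}$. Divergences add over independent coordinates. By Pinsker's inequality, the total variation distance between $Y(1)$ and $Y(1+\delta)$ is thus at most $\delta\sqrt{\mu(1)/2}$.

Couple the two variables so that they differ with at most this probability. Whenever they agree, the two absolute errors sum to at least $c$. ∎

### 4.2 The No-Stopover Property

Lemma 15 forces a typical journey to traverse many zones. We now show that the no-stopover property forces it to traverse only a small share of all zones.

**Theorem 16.** *For all $N\ge1$ and $\beta\in[0,1/4]$,*
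$$\Delta^\beta_{\rm none}(N)\ge\frac1{80\sqrt N}\qquad\text{and}\qquad\Delta^\beta_{\rm st}(N)\ge\frac1{1200\sqrt{\beta N+N^{2/3}}}.$$
*In particular, $\Delta_{\rm st}(N)\ge N^{-1/3}/1200$.*

*Proof.* We use $\varphi(t):=\min\{1,\beta+t/10\}$, which is affine on $[0,7.5]$.

For the first claim, let $\delta:=1/(2\sqrt N)$ and suppose $\Delta^\beta_{\rm none}(N)<\delta/40$. Lemma 14 with the uniform distribution on $\{1,1+\delta\}$ gives $\operatorname{err}(1)+\operatorname{err}(1+\delta)\le\delta/20$. Lemma 15 yields $\mu(1)\ge2N$, a contradiction.

For the second claim, let
$$\delta:=\tfrac15\,(\beta N+N^{2/3})^{-1/2}\qquad\text{and}\qquad\tau:=2+10\beta+\delta\le6.$$
Then $\varphi(\tau)=2\varphi(1)+\delta/10$. Suppose $\Delta^\beta_{\rm st}(N)<\delta/240$. Lemma 14 with the uniform distribution on $\{1,1+\delta,\tau\}$ gives rates and a function $Q$ with (8) such that
$$\operatorname{err}(1)+\operatorname{err}(1+\delta)+\operatorname{err}(\tau)\le\delta/80.$$
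Write $M:=\mu(1)$. By Lemma 15,
$$M\ge\frac1{2\delta^2}. \tag{9}$$

By Markov's inequality, with probability at least $3/4$,
$$2\,|Q(Y(1))-\varphi(1)|+|Q(Y(\tau))-\varphi(\tau)|<\delta/10.$$
On this event, $Q(Y(\tau))>2Q(Y(1))$. Since $Y(\tau)\ge Y(1)$, condition (8) then forces $Y(\tau)\ge2Y(1)$; for $Y(1)=0$ this is trivial. Hence
$$\Gamma:=2Y(1)-Y(\tau)$$
is nonpositive with probability at least $3/4$.

The variable $\Gamma$ is a sum of independent terms with values in $\{-1,0,1\}$. A term is nonzero only if its exponential variable is at most $\tau$. Thus $\operatorname{Var}\Gamma\le\mu(\tau)\le6M$. Chebyshev's inequality and (9) give
$$\mathbb E\Gamma\le\sqrt{\tfrac43\cdot6M}\le4\delta M.$$

On the other hand, $2\mu(1)-\mu(2)=\sum_z(1-e^{-\lambda_z})^2\ge M^2/N$ by the Cauchy–Schwarz inequality. By concavity, $\mu(\tau)-\mu(2)\le(\tau-2)M$. Therefore
$$\mathbb E\Gamma\ge M^2/N-(10\beta+\delta)M.$$
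The two bounds give $M\le(10\beta+5\delta)N$. With (9), we conclude
$$1\le20\beta\delta^2N+10\delta^3N\le\frac{20}{25}+\frac{10}{125}<1,$$
a contradiction. ∎

### 4.3 Degressive Prices

A concave price list that has become flat cannot become steep again. We exploit this on many separated length scales.

**Theorem 17.** *For all $N\ge1$, we have $\Delta_{\rm deg}(N)\ge1/\bigl(38400\,(\lceil\log_2N\rceil+18)\bigr)$.*

*Proof.* Let $m:=\lceil\log_2N\rceil+18$ and $u_j:=100^j$, and define
$$\varphi(t):=\frac12\min\{1,t/2\}+\frac1{2m}\sum_{j=1}^m\min\{1,t/u_j\}.$$
Put $w:=1/(6m)$, $\delta:=w/200$ and $\varepsilon:=w/6400$. Suppose $\Delta_{\rm deg}(N)<\varepsilon$.

We apply Lemma 14 with weight $1/4$ on each of $1$ and $1+\delta$, and weight $1/(8m)$ on each point
$$t_{j,i}:=i\,u_j/3,\qquad j=1,\dots,m,\quad i=1,\dots,4.$$
Interpolate the resulting function $Q$ linearly on $[0,n]$. It is concave and star-shaped, and its slopes lie in $[0,1]$.

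We have $\operatorname{err}(1)+\operatorname{err}(1+\delta)\le4\varepsilon=\delta/8$ and $\varphi(1+\delta)-\varphi(1)\ge\delta/4$. So $\mu(1)\ge1/(2\delta^2)$ by Lemma 15. For $t\ge1$, inequality (1) now gives
$$\mathbb E|Q(Y(t))-Q(\mu(t))|\le\mu(t)^{-1/2}\le w/100.$$

Call $j$ *good* if $\sum_i\operatorname{err}(t_{j,i})\le w/100$. Since $\sum_{j,i}\operatorname{err}(t_{j,i})\le8m\varepsilon=mw/800$, at least $m/2$ indices are good. For a good $j$,
$$|Q(\mu(t_{j,i}))-\varphi(t_{j,i})|\le w/50\qquad\text{for }i=1,\dots,4. \tag{10}$$

Fix a good $j$. For $i=1,2,3$, let $a_i>0$ and $c_i$ be the increments of $\mu$ and of $Q\circ\mu$ from $t_{j,i}$ to $t_{j,i+1}$. The corresponding increments of $\varphi$ are $w(1+\zeta)$, $w(1+\zeta)$ and $w\zeta$, where $\zeta=\sum_{l>j}u_j/u_l\le1/99$. By (10),
$$c_1,c_2\in[0.96\,w,\ 1.06\,w]\qquad\text{and}\qquad 0\le c_3\le0.06\,w.$$

Concavity of $Q$ gives $c_1/a_1\ge c_2/a_2$. Moreover, $a_i=\sum_ze^{-i\lambda_zu_j/3}(1-e^{-\lambda_zu_j/3})$, so $a_2^2\le a_1a_3$ by the Cauchy–Schwarz inequality. Thus $a_2/a_3\le a_1/a_2\le c_1/c_2$, and
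$$\frac{c_3/a_3}{c_2/a_2}\le\frac{c_1c_3}{c_2^2}\le\frac19.$$

By concavity, the slope $c_2/a_2$ therefore drops by a factor of at least $9$ from each good index to the next. It is at most $1$ at the first good index. At the last one, it is at least $0.96w/N\ge1/(7mN)$. Hence $9^{m/2-1}\le7mN$, that is, $3^m\le63\,mN$. This is false, because $2^m\ge N$ and $1.5^m>63m$ for $m\ge18$. ∎

## 5 Multiple Counting and the Role of the Assumptions

With multiple counting, none of the requirements changes the order of the deviation.

**Theorem 18.** *For multiple counting and each of the five requirements, the worst-case relative deviation of the zone reduction problem lies between $1/(16N)$ and $1/N$.*

*Proof.* For the upper bound, label the former zones independently and uniformly with $N$ labels, merge zones with equal labels, and keep the price function $P$. Each change of zone along a path survives with probability $1-1/N$. Thus $\sigma\le\sigma^0$ and $\mathbb E\sigma\ge(1-1/N)\sigma^0$. By (1), the expected deviation of OD pair $d$ is at most $r_d/N$.

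For the lower bound, take the complete graph on $4N$ stations, with $2N$ former zones of two stations each and $P(k)=\min\{k,2\}/2$. All paths $W_d$ are single edges. Half of the passengers are spread evenly over the edges inside former zones, with reference price $1/2$. The others are spread evenly over the remaining *cross edges*, with reference price $1$. Consider any tariff with at most $N$ zones.

- *Case $Q(1)\le3/4$.* By convexity, at least $N\binom42=6N$ edges lie inside new zones. At least $4N$ of them are cross edges, out of fewer than $8N^2$. The relative deviation is at least $\frac12\cdot\frac1{2N}\cdot\frac14=\frac1{16N}$.
- *Case $Q(1)>3/4$ and $Q(2)>3/4$.* Half of the passengers deviate by at least $1/4$.
- *Case $Q(1)>3/4\ge Q(2)$.* Let $\alpha$ be the share of former zones that the new partition splits. Then a share of at least $\alpha/2$ of the cross edges joins different new zones. Hence a share of at least $(1-\alpha)/2+\alpha/4\ge1/4$ of the passengers deviates by at least $1/4$.

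In every case, the relative deviation is at least $1/(16N)$. ∎

The following examples show why we allow disconnected zones and assume a degressive former tariff.

**Example 19 (Connected new zones).** Take a line with $2n$ stations whose former zones are consecutive pairs, with $P(k)=\min\{k,2\}/2$. Every edge is an OD pair with one passenger.

A partition into at most $N$ connected zones cuts at most $N-1$ edges. So at least $n-N$ passengers with reference price $1/2$, and at least as many with reference price $1$, pay $Q(1)$. The relative deviation is at least $(n-N)/(4n-2)$. Its supremum over $n$ is at least $1/4$, for every $N$ and both counting rules.

**Example 20 (A consistent former tariff that is not degressive).** Let $\varphi(t):=1/2$ for $t\le1+\delta/2$ and $\varphi(t):=1$ otherwise. The prices $P(k)=\varphi(k/K)$ are nondecreasing and lie in $[1/2,1]$, so they have both properties of Definition 2.

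The proof of Lemma 14 uses the concavity of $\varphi$ only to make $P$ degressive, and it uses continuity only at the points of $\mathcal T$. It therefore applies with $\mathcal T=\{1,1+\delta\}$ if all former tariffs with both properties are admitted. By Lemma 15, the worst-case relative deviation for single counting is then at least $\frac14(1-\delta\sqrt{N/2})$. Letting $\delta\to0$ gives $1/4$ for every $N$, even without any requirement on the new tariff.

## 6 Conclusion and Further Research

A degressive zone tariff can be reproduced up to any average accuracy by a number of possibly disconnected zones that does not depend on the network. With multiple counting, consistency changes the worst-case number by at most a constant factor. With single counting, the no-stopover property raises it from $\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-3})$, and degressive prices raise it to $2^{\Theta(1/\varepsilon)}$. Enforcing the no-stopover property through concavity can thus be exponentially more expensive than necessary. A nonincreasing price per zone already attains the optimal order.

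Our lower bounds for single counting use networks of large degree, and we do not determine the rates on trees or planar networks. It would also be interesting to find conditions on the network and the demand under which comparable guarantees hold for connected zones, and to let passengers change their paths in response to the new tariff.
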